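# Bayesian Network Structure Learning by Branch-and-Cut: How Many Cutting Planes Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Integer programming is a leading exact method for score-based Bayesian network structure learning. On $n$ nodes the standard formulation has $2^n-n-1$ cluster constraints, which solvers such as GOBNILP add only when needed. Cussens, Järvisalo, Korhonen and Bartlett asked how large the added fraction can be. We study the least number of inequalities needed to prove optimality, for solvers that know acyclicity only through the inequalities they add. Branching and general-purpose cuts are unrestricted. We show that (i) with unrestricted parent sets, every cluster constraint can be necessary; (ii) for each fixed parent limit $\kappa\ge2$, exponentially many can be necessary, with a base that tends to 2 as $\kappa$ grows; (iii) for each fixed $\kappa$ and arbitrary scores, an exponentially small fraction always suffices; and (iv) already for $\kappa=2$, a solver that may use every score equivalent facet can need $2^{\lfloor n/6\rfloor-1}$ of them. The lower bounds (ii) and (iv) also hold for the BIC scores of suitable binary data sets of polynomial size.

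## 1. Introduction

Bayesian networks represent probability distributions by acyclic digraphs. In score-based Bayesian network structure learning (BNSL), one seeks the acyclic digraph that maximises a score computed from data. The problem is NP-hard even with at most two parents per node (Chickering, 1996). Dynamic programming solves it by visiting all $2^n$ sets of nodes (Koivisto & Sood, 2004; Silander & Myllymäki, 2006).

The integer programming (IP) approach tries to avoid this enumeration. It has one *cluster constraint* for each set of at least two nodes (Jaakkola et al., 2010), and the GOBNILP system generates these on demand within branch-and-cut (Cussens, 2011). Later work has sought better ways to select clusters (Trösser et al., 2021) and larger classes of facets, notably the matroid inequalities (Studený, 2015) and the score equivalent facets (Cussens, Haws, & Studený, 2017).

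The approach relies on few constraints ever being generated. Cussens, Järvisalo, Korhonen and Bartlett (2017, Section 3.2) report that the fraction is small in practice, and leave open how large it can be. The number added in a particular run depends on many design choices, so we study the number that *no* such choices can avoid.

NP-hardness says nothing about this number, because we do not charge for solving the resulting integer programs. The closest earlier bounds are those of Kaibel and Weltge (2015), who show that IP formulations of related problems need exponentially many inequalities unless extra variables are used. Their formulations must work for all objectives at once. Their bounds therefore hold even for branchings, where $n-1$ cluster constraints suffice for any one objective. For the travelling salesman problem, generating constraints from integer solutions has been studied experimentally by Pferschy and Staněk (2017).

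We prove the following.

- **Lower bounds (Section 3).** With unrestricted parent sets, the necessary fraction of cluster constraints can be 1. With a fixed parent limit $\kappa\ge2$, the necessary number can be $2^{(1-O(\log\kappa/\kappa))n}$. It can exceed $1.31^n$ for $\kappa=2$ and $1.47^n$ for $\kappa=3$, for large $n$.
- **An upper bound (Section 4).** For arbitrary scores, at most $5\cdot2^n\exp(-n/(10^4\kappa4^\kappa))$ cluster constraints are needed. A polynomial-time rule for choosing cuts attains this bound.
- **Score equivalent facets (Section 5).** For $\kappa=2$, exponentially many inequalities can be needed even if all score equivalent facets are available and all valid inequalities on fewer than $2\lfloor n/6\rfloor$ nodes are free.
- **Scores from data (Section 6).** For fixed $\kappa$, the lower bounds are attained by BIC scores.

Section 2 fixes notation and defines the quantity to be bounded.

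## 2. Bayesian Network Structure Learning as an Integer Program

In this section we set out the problem and the inequalities that a solver may add.

### 2.1 Score-based BNSL

An instance $I$ has a set $V$ of $n$ nodes. Each node $v$ has a collection of permitted parent sets, including $\emptyset$, and a real score $c_{v\leftarrow J}$ for each permitted set $J$. A *digraph* $G$ assigns a permitted parent set $\mathrm{Pa}(v)$ to every node, and has score $c(G)=\sum_v c_{v\leftarrow \mathrm{Pa}(v)}$. We write $\mathrm{OPT}$ for the largest score of an acyclic digraph.

The instance has *parent limit* $\kappa$ if all permitted sets have size at most $\kappa$. It is *complete* if all such sets are permitted. It is *score equivalent* if
$$c_{v\leftarrow J}=m(J\cup\{v\})-m(J) \tag{1}$$
for a set function $m$ that vanishes on sets of size at most one. Up to normalisation, these are the objectives that agree on Markov equivalent networks (Cussens, Haws, & Studený, 2017, Lemma 5).

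### 2.2 Valid Inequalities

The IP has a binary variable $x_{v\leftarrow J}$ for each permitted choice, and the convexity constraints $\sum_Jx_{v\leftarrow J}=1$. Its integer points are the digraphs. An inequality is *valid* if every acyclic digraph satisfies it.

A *cluster* is a set $C\subseteq V$ with $|C|\ge2$. Let $\rho_G(C)$ count the nodes of $C$ that have no parent in $C$. The cluster constraint for $C$ is $\rho_G(C)\ge1$. Thus $G$ *violates* $C$ when every node of $C$ has a parent in $C$.

Any supermodular set function $m$ with $m(\emptyset)=0$ gives a valid *supermodular inequality*
$$\sum_{v}\sum_J\bigl(m(J\cup\{v\})-m(J)\bigr)\,x_{v\leftarrow J}\le m(V). \tag{2}$$
For $1\le k<|C|$, the choice $m(A)=\max(0,|A\cap C|-k)$ gives the *$k$-cluster inequality*. It says that at least $k$ nodes of $C$ have fewer than $k$ parents in $C$. The case $k=1$ is the cluster constraint.

Every score equivalent facet of the family-variable polytope with unrestricted parent sets has the form (2) (Cussens, Haws, & Studený, 2017, Theorem 1 and Lemma 7). This includes the matroid inequalities. Under a parent limit, the absent variables are dropped.

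Other known facets are lifted from small node sets. An inequality is *supported on* $U$ if the coefficient of $x_{v\leftarrow J}$ is zero for $v\notin U$, and otherwise depends only on $v$ and $J\cap U$.

**Lemma 1.** *In a complete instance, if the subgraph of $G$ induced by $U$ is acyclic, then $G$ satisfies every valid inequality supported on $U$.*

*Proof.* Delete all edges that do not lie within $U$. The result is an acyclic digraph with the same left-hand side. ∎

### 2.3 Sufficient Sets of Inequalities

**Definition 2.** A *witness* is a digraph with score greater than $\mathrm{OPT}$. A set of valid inequalities is *sufficient* if every witness violates at least one of them. We write $\sigma(I)$ for the least size of a sufficient set of cluster constraints.

A set is sufficient exactly when the IP with these inequalities, convexity and integrality has value $\mathrm{OPT}$. Suppose that a solver adds a set of inequalities and otherwise uses only reasoning valid for the resulting IP, such as branching, bounding and Gomory cuts. If it proves optimality, the set it added is sufficient. Our lower bounds apply to all such solvers. They do not cover propagators that reason directly about acyclicity.

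In two situations few constraints are needed.

**Proposition 3.**

1. *If $\kappa=1$, then $\sigma(I)\le n-1$.*
2. *If there are $F$ variables, then some $F$ or fewer cluster constraints give the same linear programming (LP) bound as all of them.*

*Proof.* For $\kappa=1$, the LP with all cluster constraints has value $\mathrm{OPT}$, and has an optimal dual solution supported on a laminar family of clusters (Edmonds, 1967). Such a family has at most $n-1$ members. For the second part, keep the constraints in the support of a basic optimal dual solution. ∎

For fixed $\kappa$, therefore, an exponential number of constraints can be forced only after the LP bound has been reached.

## 3. Lower Bounds on the Number of Cluster Constraints

In this section we construct many witnesses, each of which violates a single cluster. That cluster belongs to every sufficient set of cluster constraints.

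### 3.1 Unrestricted Parent Sets

**Theorem 4.** *For every $n\ge2$ there is a score equivalent instance, with all parent sets permitted, for which $\sigma(I)=2^n-n-1$.*

*Proof.* Let $L=n2^n+1$. Define the scores by (1), with
$$m(A)=\sum_Y L^{|Y|}\max(0,|A\cap Y|-1),$$
where $Y$ ranges over the clusters. Then $c(G)=\sum_YL^{|Y|}(|Y|-\rho_G(Y))$. An acyclic digraph has $\rho_G(Y)\ge1$ for all $Y$, with equality for an acyclic tournament. Hence, for every digraph $G$,
$$c(G)-\mathrm{OPT}=\sum_YL^{|Y|}\bigl(1-\rho_G(Y)\bigr).$$

Fix a cluster $C$. Form $G$ from an acyclic tournament on $V\setminus C$, a directed cycle on $C$, and all edges from $V\setminus C$ to $C$.

If $Y\not\subseteq C$, the first tournament node in $Y$ has no parent in $Y$ and is a parent of all its other nodes. So $\rho_G(Y)=1$. If $Y\subsetneq C$, then $1\le\rho_G(Y)\le n$. Finally, $\rho_G(C)=0$. Thus $G$ violates only $C$, and
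$$c(G)-\mathrm{OPT}\ge L^{|C|}-n2^nL^{|C|-1}>0. \qquad ∎$$

### 3.2 Small Parent Sets

The next lemma lets us prescribe the positive scores of a score equivalent instance.

**Lemma 5.** *Let $\kappa\ge2$. Let $\mathcal J$ be a collection of $\kappa$-subsets of $V$, with weights $\omega(J)\in\{1,2,3\}$, and let $\mathcal T$ be a collection of $(\kappa+1)$-subsets. There is a complete score equivalent instance with parent limit $\kappa$ and integer scores such that*

- *$c_{v\leftarrow J}=\omega(J)$ if $J\in\mathcal J$ and $J\cup\{v\}\in\mathcal T$;*
- *$c_{v\leftarrow\emptyset}=0$;*
- *all other scores are at most $0$.*

*Proof.* In (1), put $m(A)=-\omega(A)$ for $A\in\mathcal J$. Put $m(A)=-3$ if $|A|=\kappa+1$ and $A\notin\mathcal T$. Put $m(A)=0$ otherwise. ∎

We say that a node *scores* in a digraph if its local score is positive.

**Theorem 6.** *Let $g\ge\kappa\ge2$, $t\ge2$ and $n\ge t(g+1)$. There is a complete score equivalent instance on $n$ nodes, with parent limit $\kappa$, such that*
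$$\sigma(I)\ge\binom{g}{\kappa-1}^{t}.$$
*If $t\ge\kappa$, this many cluster constraints are needed even when the IP already contains all $k$-cluster inequalities with $k\ge2$ and all valid inequalities supported on fewer than $2t$ nodes.*

*Proof.* Take disjoint sets $A_j=\{a_j\}\cup X_j$ of size $g+1$, indexed modulo $t$. Let $\mathcal J$ consist of all $\kappa$-subsets of the individual sets $A_j$, each with weight 1. Let $\mathcal T$ consist of all $(\kappa+1)$-subsets of the sets $A_j\cup\{a_{j+1}\}$.

Apply Lemma 5. A node scores exactly when, for some $j$, it lies in $A_j\cup\{a_{j+1}\}$ and has $\kappa$ parents, all in $A_j$. We then say that it scores *from* $A_j$.

We first show that $\mathrm{OPT}<t(g+2-\kappa)$. In an acyclic digraph, the first $\kappa$ nodes of $A_j$ in a topological order cannot score from $A_j$. So at most $g+2-\kappa$ nodes score from $A_j$.

Suppose that equality holds for every $j$. Then each $a_j$ scores from $A_{j-1}$, and hence not from $A_j$. It follows that $g+1-\kappa$ nodes of $X_j$ score, so only $\kappa-1$ nodes of $A_j$ fail to score. Every scoring node therefore has a scoring parent. This gives a cycle, a contradiction.

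Now choose any sets $S_j\subseteq X_j$ of size $\kappa-1$. Draw a path from $a_j$ through all of $X_j\setminus S_j$ to $a_{j+1}$. Give each node on this path after $a_j$ the parent set consisting of $S_j$ and its predecessor. Give all remaining nodes the empty parent set.

The resulting digraph has score $t(g+2-\kappa)$, so it is a witness. Its nodes with parents form a chordless cycle, whose node set $C$ is therefore the only violated cluster. Different choices of the $S_j$ give different sets $C$. This proves the bound.

For the last statement, note that $|C|\ge2t$, so Lemma 1 handles the inequalities of small support. Consider a $k$-cluster inequality for a set $Y$, with $k\ge2$. It holds trivially if $k>\kappa$, and by Lemma 1 if $C\not\subseteq Y$.

In the remaining case, each $j$ supplies a node of $Y$ with at most one parent in $Y$: a member of $S_j\cap Y$, or $a_{j+1}$ if there is none. These are $t\ge\kappa\ge k$ distinct nodes, so the inequality holds. ∎

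The choices $(\kappa,g)=(2,4)$ and $(3,6)$ give the bases $4^{1/5}>1.31$ and $15^{1/7}>1.47$. In general, take $g=2\kappa-2$ and use $\binom{2\kappa-2}{\kappa-1}\ge 4^{\kappa-1}/(2\kappa-1)$. For $n=t(2\kappa-1)$ this gives
$$\sigma(I)\ge 2^n\,(4\kappa-2)^{-n/(2\kappa-1)}. \tag{3}$$

## 4. An Upper Bound on the Number of Cluster Constraints

In this section we show that the base stays below 2 for every fixed parent limit. Almost all clusters have size close to $n/2$. A digraph that violates only clusters of that size consists, in its cyclic part, of little more than one long chordless cycle. For most node sets, such a cycle can be broken without loss of score.

### 4.1 Repairing or Cutting off a Digraph

Let $D(G)$ be the set of nodes that lie on, or are reachable from, a directed cycle of $G$. It contains every violated cluster, and is itself violated if it is non-empty.

A *repair* gives some $v\in D(G)$ a permitted parent set that is disjoint from $D(G)$ and scores at least as well as its present one. This step is related to the path extension rule of Karan and Zola (2016).

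**Lemma 7.** *If a repair at $v$ turns $G$ into $G'$, then $D(G')\subseteq D(G)\setminus\{v\}$. Every cluster violated by $G'$ is violated by $G$.*

*Proof.* In $G'$, the set $(V\setminus D(G))\cup\{v\}$ contains all parents of its members and induces an acyclic subgraph. It is therefore disjoint from $D(G')$. A cluster violated by $G'$ thus avoids $v$, and its members have the same parents in $G$. ∎

**Definition 8.** A cluster $D$ is *$e$-thin* if there are a digraph $G$ and a set $E\subseteq D$ with $|E|\le e$ such that

1. $D=D(G)$ and $G$ admits no repair; and
2. each node of $D\setminus E$ has exactly one parent in $D$, and these parents are distinct.

Fix a real number $\delta$ with $0<\delta\le n/6$. The *repair-or-cut rule* treats a digraph as follows.

1. Apply repairs until none is possible. If the result is acyclic, return it.
2. Otherwise, let $C$ be the node set of a shortest cycle. If $|C|\le n/2-\delta$, return $C$.
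3. Otherwise, return the set $D(G)$ of the repaired digraph $G$.

**Lemma 9.** *The rule runs in polynomial time. It returns either an acyclic digraph of no smaller score, or a cluster $Y$ violated by the input digraph. In the latter case, $\bigl||Y|-n/2\bigr|\ge\delta$ or $Y$ is $6\delta$-thin.*

*Proof.* By Lemma 7 there are at most $n$ repairs, and any returned cluster is violated by the input. It remains to consider step 3 when $D=D(G)$ has fewer than $n/2+\delta$ nodes.

Put $Z=D\setminus C$. Then $|Z|<2\delta<|C|$, so $Z$ contains no cycle. Let each node of $Z$ select one of its parents in $D$. Following these selections always leads to $C$. Write $Z_r$ for the set of nodes of $Z$ from which they first reach $C$ at $r$.

Suppose that $y\in C$ has a parent in $Z_r$. There is then a path from $r$ to $y$ with at most $|Z_r|+1$ edges and with all interior nodes in $Z$. Let $d$ be the distance from $r$ to $y$ along the cycle, taking $d=|C|$ if $y=r$. Replacing that part of the cycle by the path gives another cycle. By minimality, $d\le|Z_r|+1$.

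Hence each non-empty $Z_r$ has at most $|Z_r|+1\le2|Z_r|$ children in $C$. Let $E$ consist of $Z$ and its children in $C$. Then $|E|\le3|Z|<6\delta$.

A shortest cycle has no chord. So the only parent in $D$ of a node of $D\setminus E$ is its predecessor on the cycle, and these predecessors are distinct. ∎

### 4.2 Counting Thin Clusters

Counting sets that avoid many local patterns is a known way to get below $2^n$ in graphs of bounded degree (Björklund et al., 2012). Here there is no degree bound, and a few nodes may occur in all the best parent sets. We therefore choose the patterns adaptively.

**Lemma 10.** *Let the parent limit be $\kappa$. Put $p=2^{-\kappa-1}$ and $\ell=\lfloor pn/(16(\kappa+1))\rfloor$. At most $2^{n+1}\exp(-p\ell/8)$ clusters are $(pn/16)$-thin.*

*Proof.* We may assume $\ell\ge1$. We test a set $Y\subseteq V$ by revealing the membership of some nodes. Initially no node is revealed. The test has $\ell$ rounds, each as follows.

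1. Choose an unrevealed node $v$ uniformly at random.
2. Among the permitted parent sets of $v$ that contain no revealed member of $Y$, let $R$ have the highest score. Break ties in a fixed way. The empty set is always eligible.
3. Reveal $v$ and all nodes of $R$. Call the round a *hit* if $v\in Y$ and $R\cap Y=\emptyset$.

The test *accepts* if there are at most $p\ell/2$ hits. It reveals at most $(\kappa+1)\ell\le pn/16$ nodes.

First let $Y$ be uniformly random. Given the history and the choice of $v$, the set $R$ is determined, and the unrevealed memberships are independent fair bits. The revealed nodes of $R$ lie outside $Y$. So each round is a hit with conditional probability at least $p$. The number of hits stochastically dominates a binomial variable with parameters $\ell$ and $p$. By the Chernoff bound, the test accepts with probability at most $\exp(-p\ell/8)$.

Now let $Y$ be a fixed $(pn/16)$-thin cluster, with $G$ and $E$ as in Definition 8. In a hit, the parent set of $v$ in $G$ must contain a previously revealed member of $Y$. Otherwise that set would be eligible in step 2, and replacing it by $R$ would be a repair.

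By condition 2 of Definition 8, each revealed member of $Y$ has at most one child in $Y\setminus E$. So at most $|E|+pn/16\le pn/8$ choices of $v$ give a hit, out of at least $n/2$ choices. The expected number of hits is therefore at most $p\ell/4$. By Markov's inequality, the test accepts $Y$ with probability at least $1/2$.

Comparing the two estimates, the thin clusters form a fraction at most $2\exp(-p\ell/8)$ of all subsets of $V$. ∎

**Theorem 11.** *Every instance with parent limit $\kappa\ge2$ satisfies*
$$\sigma(I)\le5\cdot2^n\exp\Bigl(-\frac{n}{10^4\,\kappa\,4^\kappa}\Bigr).$$
*The clusters that the repair-or-cut rule can return with $\delta=2^{-\kappa-1}n/96$ form a sufficient set of at most this size.*

*Proof.* The rule cannot turn a witness into an acyclic digraph of no smaller score. It therefore returns a cluster that the witness violates, which proves sufficiency.

We have $\delta=pn/96$. By Hoeffding's inequality, the sets $Y$ with $\bigl||Y|-n/2\bigr|\ge\delta$ form a fraction at most
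$$2\exp(-2\delta^2/n)=2\exp(-p^2n/4608).$$
By Lemmas 9 and 10, the other returned clusters form a fraction at most
$$2\exp(-p\ell/8)\le3\exp\bigl(-p^2n/(128(\kappa+1))\bigr).$$
Both $4608$ and $128(\kappa+1)$ are at most $2304\kappa$, and $p^2=4^{-\kappa}/4$. The bound follows. ∎

A solver attains this bound by adding only the clusters that the rule returns at integral LP solutions. When the rule returns an acyclic digraph instead, its score is at least the bound of the current subproblem. The solver records it and closes that subproblem.

Theorems 6 and 11 together give the following.

**Corollary 12.** *For every fixed $\kappa\ge2$ there are constants $1<\alpha_\kappa\le\beta_\kappa<2$ such that the maximum of $\sigma(I)$, over instances with $n$ nodes and parent limit $\kappa$, is $\Omega(\alpha_\kappa^n)$ and $O(\beta_\kappa^n)$. They can be chosen so that $\alpha_\kappa\to2$ as $\kappa\to\infty$.*

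### 4.3 Scores with Two Levels

An instance has *two levels* if, for each node, all parent sets that beat $\emptyset$ have the same score. The instances of Theorem 6 have two levels. Within this class, the exponent of the fraction in (3) is optimal up to a factor $O(\log\kappa)$.

**Proposition 13.** *A two-level instance with parent limit $\kappa$ satisfies*
$$\sigma(I)\le2^n\Bigl(2\exp(-n/200)+2^{-3n/(20(\kappa+1))}\Bigr).$$

*Proof.* Apply Lemma 9 with $\delta=n/20$. The first term bounds the sets with $\bigl||Y|-n/2\bigr|\ge\delta$.

For each $v$ and each $J$ that beats $\emptyset$, form the clause "$v\notin Y$ or $J\cap Y\ne\emptyset$". It has at most $\kappa+1$ literals. A thin cluster satisfies all these clauses, because its digraph admits no repair. For the same reason, each of its nodes has a parent set that beats $\emptyset$.

Let $Y$ be $6\delta$-thin with $|Y|>n/2-\delta$. For each $v\in Y\setminus E$, removing from $Y$ the unique parent of $v$ in $Y$ falsifies a clause. This gives at least $n/2-7\delta=3n/20$ distinct single changes that destroy satisfaction.

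A $k$-CNF formula in $n$ variables has at most $2^{n-j/k}$ satisfying assignments with $j$ or more such changes (Paturi, Pudlák, & Zane, 1999). This gives the second term. ∎

## 5. Score Equivalent Facets Do Not Avoid Exponentially Many Cuts

One supermodular inequality can cut off digraphs that share no violated cluster. One might hope that a few such inequalities always suffice, at least for score equivalent objectives. Cussens, Haws and Studený (2017) showed that score equivalent facets can leave an LP gap for these objectives. In this section we show that exponentially many can be needed even with integrality enforced.

We use the standard calculus of Shannon inequalities. For a submodular function $h$ with $h(\emptyset)=0$ and pairwise disjoint sets $A,B,C$, write
$$h(A\mid B)=h(AB)-h(B),\qquad \mathsf I(A;B\mid C)=h(A\mid C)-h(A\mid BC),$$
where juxtaposition denotes union. Then $\mathsf I$ is symmetric in $A$ and $B$, is non-negative, and obeys the chain rule
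$$\mathsf I(A;BB'\mid C)=\mathsf I(A;B\mid C)+\mathsf I(A;B'\mid BC).$$
None of these facts requires $h$ to be monotone.

**Theorem 14.** *Let $n\ge18$ and $t=\lfloor n/6\rfloor$. There is a complete score equivalent instance on $n$ nodes, with parent limit 2, that has the following property. Any sufficient set made up of supermodular inequalities and valid inequalities supported on fewer than $2t$ nodes contains at least $2^{t-1}$ supermodular inequalities.*

*Proof.* We construct $2^{t-1}$ witnesses such that no supermodular inequality cuts off two of them. This adapts the hiding set argument of Kaibel and Weltge (2015).

**The instance.** Take nodes $a_j,u_j^0,u_j^1,z_j^0,z_j^1,w_j$, indexed modulo $t$. Block $j$ is the set
$$U_j=\{u_j^0,u_j^1,z_j^0,z_j^1,w_j,a_{j+1}\}.$$
Within a block we drop the subscript and write $a=a_j$ and $b=a_{j+1}$. For $e\in\{0,1\}$, let $\bar e=1-e$. The positive scores, for both values of $e$, are as follows.

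| Node | Parent set | Score |
|---|---|---|
| $w$ | $\{u^{\bar e},z^e\}$ | 3 |
| $u^e$ | $\{a,w\}$ | 1 |
| $z^e$ | $\{b,w\}$ | 1 |
| $b$ | $\{u^e,z^e\}$ | 1 |

Let $\mathcal J$ consist of the listed parent sets, and let $\mathcal T$ consist of the triples formed by a listed node and its parent set. Each triple contains exactly one member of $\mathcal J$. Lemma 5 therefore gives an instance with exactly these positive scores.

**The optimum.** Consider one block of an acyclic digraph. If $w$ does not score, the block scores at most 5.

Suppose instead that $w$ has parent set $\{u^{\bar e},z^e\}$. Neither parent can score, since it would need $w$ as a parent. So the block scores at most 6, and equality requires $u^e$, $z^{\bar e}$ and $b$ to score. In that case $z^{\bar e}$ is a child of $b$, which forces $b$ to have parent set $\{u^e,z^e\}$. The digraph then contains the path $a\to u^e\to b$.

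This cannot happen in every block, so $\mathrm{OPT}\le6t-1$.

**The witnesses.** A block is in *state $e$* if $u^{\bar e}$ and $z^e$ have no parents and
$$w\leftarrow\{u^{\bar e},z^e\},\quad u^e\leftarrow\{a,w\},\quad b\leftarrow\{u^e,z^e\},\quad z^{\bar e}\leftarrow\{b,w\}.$$
For $\mathbf e\in\{0,1\}^t$, let $G_{\mathbf e}$ put block $j$ in state $e_j$. Let $V_0$ be the union of the blocks, and give the nodes outside $V_0$ no parents.

Each $G_{\mathbf e}$ has score $6t$ and is a witness. Its only cycle has $2t$ nodes. By Lemma 1, it satisfies all valid inequalities supported on fewer than $2t$ nodes.

**A condition for violation.** Fix a supermodular inequality (2) and put $h=-m$. A digraph violates it when $\sum_vh(v\mid\mathrm{Pa}(v))<h(V)$. Since $h(V)\le h(V_0)+\sum_{v\notin V_0}h(v)$, violation by $G_{\mathbf e}$ implies
$$\sum_{v\in V_0}h(v\mid\mathrm{Pa}(v))<h(V_0).$$
Using the parent sets of state $e$, define
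$$\lambda_j(e)=\sum_{v\in U_j}h(v\mid\mathrm{Pa}(v))-h(U_j\mid a_j),\qquad \Delta=h(V_0)-\sum_jh(U_j\mid a_j).$$
Violation by $G_{\mathbf e}$ then implies
$$\sum_j\lambda_j(e_j)<\Delta. \tag{4}$$

We claim that $\lambda_j(e)\ge0$ and that, for every $j$,
$$\Delta\le\mathsf I(a_j;a_{j+1})\le\lambda_j(0)+\lambda_j(1). \tag{5}$$

For the first inequality, expand $h(V_0)$ in the order $b,U_{j+1},\dots,U_{j-1},U_j\setminus\{b\}$. Submodularity gives
$$h(V_0)\le h(b)+\sum_{i\ne j}h(U_i\mid a_i)+h(U_j\setminus\{b\}\mid ab).$$
Also $h(U_j\mid a)=h(b\mid a)+h(U_j\setminus\{b\}\mid ab)$. Hence $\Delta\le h(b)-h(b\mid a)=\mathsf I(a;b)$.

For the remaining claims, expand $h(U_j\mid a)$ in the order $\{u^{\bar e},z^e,w\},u^e,b,z^{\bar e}$. We have
$$h(u^{\bar e})+h(z^e)+h(w\mid u^{\bar e}z^e)\ge h(u^{\bar e}z^ew),$$
and the contribution of $z^{\bar e}$ to $\lambda_j(e)$ is non-negative. Therefore
$$\lambda_j(e)\ge\mathsf I(a;u^{\bar e}z^ew)+\mathsf I(u^e;u^{\bar e}z^e\mid aw)+\mathsf I(b;au^{\bar e}w\mid u^ez^e)\ge0.$$
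By the chain rule, this gives
$$\lambda_j(0)\ge\mathsf I(a;z^0w)+\mathsf I(u^0;z^0\mid aw)+\mathsf I(a;b\mid u^0z^0w),\qquad \lambda_j(1)\ge\mathsf I(a;u^0\mid w).$$
On the other hand,
$$\mathsf I(a;b)\le\mathsf I(a;z^0w)+\mathsf I(a;u^0\mid z^0w)+\mathsf I(a;b\mid u^0z^0w),$$
and
$$\mathsf I(a;u^0\mid z^0w)\le\mathsf I(az^0;u^0\mid w)=\mathsf I(a;u^0\mid w)+\mathsf I(u^0;z^0\mid aw).$$
Together these prove (5).

**Counting.** Suppose that $\mathbf e$ and $\mathbf e'$ differ in at least two positions. By (5) and non-negativity,
$$\sum_j\lambda_j(e_j)+\sum_j\lambda_j(e'_j)\ge2\Delta.$$
So (4) cannot hold for both vectors. Each supermodular inequality therefore cuts off at most one of the $2^{t-1}$ witnesses $G_{\mathbf e}$ for which $\mathbf e$ has even weight. ∎

The single valid inequality $\sum c_{v\leftarrow J}x_{v\leftarrow J}\le6t-1$ is sufficient for this instance. The exponential cost comes from the classes of inequalities allowed.

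## 6. Realising the Lower Bounds with Data

In this section we obtain the preceding scores from data. Data sets designed to encode combinatorial instances go back to Chickering (1996).

For $N$ rows of binary data, let $H$ denote empirical entropy in nats. The BIC score is
$$\mathrm{BIC}_{v\leftarrow J}=N\bigl(H(J)-H(J\cup\{v\})\bigr)-2^{|J|-1}\ln N.$$

**Theorem 15.** *For fixed $\kappa$, the lower bounds of Theorems 6 and 14 hold for the BIC scores of a binary data set with polynomially many rows.*

*Proof.* Both constructions use Lemma 5, and their witnesses exceed $\mathrm{OPT}$ by at least 1. It suffices to reproduce each local score, up to a common additive constant, with error less than $1/(2n)$. The same digraphs then remain witnesses.

By Möbius inversion, write $m(U)=\sum_{A\subseteq U}\mu_A$ for $|U|\le\kappa+1$. Then $\mu_A=0$ for $|A|\le1$, $|\mu_A|\le3\cdot2^{\kappa+1}$, and
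$$c_{v\leftarrow J}=\sum_{A:\ v\in A\subseteq J\cup\{v\}}\mu_A.$$

Let the variables take values $\pm1$, and let $\chi_A$ be the product of those in $A$. There is a multiset $\Omega$ of $2q=n^{O(\kappa)}$ rows on which $\chi_A$ averages to zero whenever $1\le|A|\le2\kappa+2$ (Alon, Babai, & Itai, 1986).

For $2\le|A|\le\kappa+1$, let $\Omega_A$ consist of the $q$ rows with $\chi_A=1$. Let $B$ be non-empty with $|B|\le\kappa+1$. The average of $\chi_B$ on $\Omega_A$ equals the average of $\chi_B(1+\chi_A)$ on $\Omega$. This is 1 if $B=A$, and 0 otherwise.

Let $N$ be a large multiple of $2q$. Take an even number $k_A$ of copies of each $\Omega_A$, chosen so that $\theta_A=k_Aq/N$ is within $2q/N$ of $\sqrt{(\ln N+2\mu_A)/N}$. Complete the data to $N$ rows with copies of $\Omega$. This is possible when $\sum_A\theta_A\le1$. The empirical mean of $\chi_A$ is then $\theta_A$, where $\theta_A=0$ for singletons.

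For $|U|\le\kappa+1$, the empirical distribution on $U$ is $2^{-|U|}(1+\sum_{\emptyset\ne A\subseteq U}\theta_A\chi_A)$. Put $\theta=\max_A\theta_A$. Taylor expansion and the orthogonality of the $\chi_A$ give
$$H(U)=|U|\ln2-\tfrac12\sum_{\emptyset\ne A\subseteq U}\theta_A^2+O(\theta^3),$$
with constants depending only on $\kappa$. There are $2^{|J|}$ sets $A$ with $v\in A\subseteq J\cup\{v\}$. Hence
$$\begin{aligned}\mathrm{BIC}_{v\leftarrow J}&=-N\ln2+\tfrac12\sum_{A:\ v\in A\subseteq J\cup\{v\}}(N\theta_A^2-\ln N)+O(N\theta^3)\\&=-N\ln2-\tfrac12\ln N+c_{v\leftarrow J}+O\Bigl((q+\ln N)\sqrt{\ln N/N}\Bigr),\end{aligned}$$
provided that $N\ge q^2$. A sufficiently large polynomial $N$ makes the error less than $1/(2n)$ and ensures $\sum_A\theta_A\le1$. ∎

Every non-empty parent set in our witnesses for these two theorems scores strictly better than all its proper subsets. The usual pruning of dominated parent sets therefore leaves the bounds intact.

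## 7. Conclusions

We have bounded the number of cluster constraints needed to prove a Bayesian network optimal. One parent per node requires at most $n-1$. Every larger fixed limit can require exponentially many, although an exponentially small fraction always suffices. Without a limit, all of them can be required. Exponential growth persists for BIC scores with two parents, even when every score equivalent facet is available.

The bounds do not determine the exact base. For general scores, the worst-case fraction is $\exp(-\varepsilon n)$ with $\varepsilon$ between order $1/(\kappa4^\kappa)$ and order $\log\kappa/\kappa$. We have narrowed this gap to a logarithmic factor only for two-level scores. Our upper bound also counts cuts and not running time, so it does not improve the $2^n$ time bound of dynamic programming (see Harviainen et al., 2023).
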